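\documentclass[a4paper,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\bX}{\pmb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ubar}{\overline{U}}

\begin{document}

\title{Packed Coded Computation of Multiple Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the private evaluation of $L$ polynomials, each on its own batch of inputs, by workers that may straggle, lie or collude. The scheme of Kim, Kruglik and Kiah sends every worker a separate share for each polynomial. We construct a scheme that packs the inputs of different polynomials into common shares. Over a large enough field, it keeps their recovery threshold, download cost and number of worker multiplications, and it never uploads more. On suitable instances, the upload per worker drops from $L$ symbols to two. Alternatively, with more worker computation, the threshold drops by a factor of order $L$ at no greater upload.

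We also prove lower bounds for schemes with one output symbol per worker whose encoder and decoder are linear and serve all inputs and all polynomials of the given degrees. The bounds assume sufficiently many workers and a characteristic larger than the degrees. Among such schemes that encode each argument separately with scalar coefficients, our upload is exactly optimal at the threshold of Kim, Kruglik and Kiah and at every larger threshold. In the same class, for any upload that allows one symbol per argument, our threshold is optimal up to rounding and a factor $1+1/(2D)$, where $D$ is the least nonlinear degree.
\end{abstract}

\begin{IEEEkeywords}
distributed computing, communication efficiency, privacy, lower bounds
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A user who delegates a large computation to external servers faces three risks. Some servers answer late (\textit{stragglers}), some answer incorrectly (\textit{adversaries}), and some pool what they have received in order to learn about the data (\textit{colluders}). Coding protects against all three, and its price is paid largely in communication. We call the user the \textit{Master Node} and the servers \textit{Worker Nodes}, or simply workers.

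For a single polynomial evaluated on a batch of inputs, the standard solution is Lagrange Coded Computing (LCC)~\cite{lcc}, which distributes the batch by packed secret sharing~\cite{fy}. Cross subspace alignment codes~\cite{csa} and Generalized Lagrange Coded Computing (GLCC)~\cite{glcc} cut the batch into groups and upload one share per group, which lowers the number of responses needed. As for lower bounds, LCC is optimal among linear encodings for a multilinear function when a worker holds one coded input~\cite{lcc}. Fosli \textit{et al.}~\cite{fikw} bound the download of linear schemes when the upload is unrestricted.

Kim, Kruglik and Kiah~\cite{kkk} introduced the problem with several polynomials $\psi_1,\ldots,\psi_L$. Here $\psi_j$ has $s_j$ arguments and degree $D_j$, it is evaluated on $\ell_j$ inputs, and $\ell=\sum_j\ell_j$. With $T$ colluders and one output symbol per worker, the closest approaches are the following.
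\begin{itemize}[leftmargin=*]
\item \textit{One share per function.} The main scheme of~\cite{kkk}, called Scheme~4 there, uploads $\sum_js_j$ symbols to each worker. By \cite[Theorem~4]{kkk}, it tolerates $A$ adversaries with $K_4+2A$ responses, where
\begin{equation}\label{eq:K4}
K_4=\max_j\{D_j(\ell_j+T-1)+\ell-\ell_j\}+1 .
\end{equation}
\item \textit{Several shares per function.} GLCC can be applied on top of Scheme~4 \cite[Remark~1]{kkk}. Cutting the $j$-th batch into $g_j$ groups reduces the threshold but raises the upload to $\sum_js_jg_j$.
\item \textit{One share for all functions.} Borah \textit{et al.}~\cite{borah} use a single encoding of the whole dataset for approximate computation over the reals. The exact analogue of this idea replaces $\ell_j+T-1$ by $\ell+T-1$ in~\eqref{eq:K4}, which can increase the threshold greatly.
\end{itemize}

The threshold~\eqref{eq:K4} is set by the most demanding function. The other functions could tolerate sharing polynomials of higher degree, and a polynomial of higher degree has room for more inputs. We propose a scheme, which we call Scheme~5, that fills this room with the inputs of other functions. The obstacle is that a batch rarely fits exactly into the space that is left, and cutting it in two raises the degree of the response. We instead let a batch run over from one sharing polynomial into the next and store it in their \textit{sum}. No space is then lost between batches. We complement the scheme with lower bounds that relate the upload to the threshold for linear schemes with many workers.

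Section~\ref{sec:prelim} gives the model and summarizes the results. Section~\ref{sec:scheme} presents the scheme and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:num} contains numerical comparisons.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. The field $\FF$ has $q$ elements, and $\UU,\VV$ are nonzero finite-dimensional vector spaces over $\FF$. The restriction of a vector $c$ or a code $\cC$ to a set $P$ of coordinates is written $c|_P$ or $\cC|_P$.

\subsection{Problem Formulation}

We use the model of~\cite{kkk}. For $j\in[L]$, let $\psi_j:\UU^{s_j}\to\VV$ be a polynomial of total degree at most $D_j$, where $D_j\ge1$, and put $s=\max_js_j$. Partition $[\ell]$ into nonempty sets $J_1,\ldots,J_L$ with $|J_j|=\ell_j$. For each $k\in J_j$, the Master Node holds an input $\bX_k=(X_{k,1},\ldots,X_{k,s_j})\in\UU^{s_j}$ formed from its dataset, and it wants the result $\psi_j(\bX_k)$.

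The Master Node sends a share to each of $d$ workers, and each worker returns one element of $\VV$. We use the following terms.
\begin{itemize}[leftmargin=*]
\item A scheme is \textit{$T$-secure} if the joint distribution of any $T$ shares is the same for all values of the inputs.
\item It has \textit{recovery threshold} $K$ if any $K$ correct responses yield all $\ell$ results.
\end{itemize}
The metrics are also those of~\cite{kkk}. \textit{Straggler Resistance} is the number of workers that may stay silent when up to $A$ responses are wrong. \textit{Upload Cost} and \textit{Download Cost} count the elements of $\UU$ sent and the elements of $\VV$ collected. \textit{Computation} in the Master Node (MN) and in a Worker Node (WN) counts multiplications, with all constants precomputed.

\subsection{Our Contributions}\label{sec:contrib}

Put $K_0=\ell+T\max_jD_j$ and fix a target threshold $K\ge K_0$. The \textit{level} $b_j=b_j(K)$ of $\psi_j$, and of every $k\in J_j$, is the largest positive integer $b$ such that
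\begin{equation}\label{eq:level}
D_j(b+T-1)+\ell-\min\{b,\ell_j\}<K .
\end{equation}
The left side is nondecreasing and unbounded in $b$, and $b=1$ satisfies~\eqref{eq:level}, so $b_j$ is well defined. By~\eqref{eq:K4}, we have $K\ge K_4$ exactly when $b_j\ge\ell_j$ for all $j$.

Given a list $\pmb a=(a_1\le\cdots\le a_n)$ of positive integers, cut it greedily into \textit{rows}: if the first remaining entry is $a$, the next row takes the first $a$ remaining entries, or all of them if fewer remain. Let $N(\pmb a)$ be the number of rows. For $p\in[s]$, \textit{layer} $p$ is the set of $k\in[\ell]$ for which $\bX_k$ has a $p$-th argument. Let $\pmb b^{(p)}$ be the sorted list of the levels of its members, and define
\begin{equation}\label{eq:U}
U(K)=\sum_{p=1}^{s}N\big(\pmb b^{(p)}\big),\qquad
\Ubar(K)=\sum_{j=1}^{L}\frac{s_j\ell_j}{b_j}.
\end{equation}
Our results are as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*]
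\item Over a large enough field, Scheme~5 uploads $U(K)$ elements per worker (Theorem~\ref{thm:scheme}). At $K=K_4$, it has the Straggler Resistance, Download Cost and worker multiplications of Scheme~4, and $U(K_4)\le\sum_js_j$. For $K<K_4$, it may exceed the target $K$ by a bounded amount.
\item Suppose that the characteristic exceeds every $D_j$. In the class of linear schemes defined in Section~\ref{sec:lower}, all but a bounded number of workers need upload at least $\Ubar(K)$. In the subclass of layered schemes, which contains Schemes~4 and~5, they need at least $U(K)$ (Theorem~\ref{thm:lower}).
\item The gain over Scheme~4, with or without GLCC groups, is unbounded both in upload at equal threshold and in threshold at equal upload (Section~\ref{sec:num}).
\end{enumerate}

\section{Coded Computation Scheme}\label{sec:scheme}

We first record two properties of the row count $N$. We then construct the sharing polynomials and describe the scheme.

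\subsection{Counting Rows}

\begin{proposition}\label{prop:rows}
Let $\pmb a=(a_1\le\cdots\le a_n)$ be a list of positive integers.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If positive integers $w_1,\ldots,w_u$ satisfy $|\{k:a_k\le\mu\}|\le\sum_{r:\,w_r\le\mu}w_r$ for every $\mu\ge1$, then $N(\pmb a)\le u$.
\item We have $\sum_k1/a_k\le N(\pmb a)\le\sum_k1/a_k+1+\ln(a_n/a_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $N=N(\pmb a)$ and let $\nu_r$ be the first entry of row $r$.

(i) Sort the $w_r$ in nondecreasing order. We show by induction that, for each $r\in[N]$, the number $w_r$ exists and $w_r\le\nu_r$. More than $\nu_1+\cdots+\nu_{r-1}\ge w_1+\cdots+w_{r-1}$ entries of $\pmb a$ are at most $\nu_r$. The hypothesis with $\mu=\nu_r$ therefore forces at least $r$ of the numbers $w_1,\ldots,w_u$ to be at most $\nu_r$, as required.

(ii) Row $r$ has at most $\nu_r$ entries, each at least $\nu_r$, so it contributes at most $1$ to $\sum_k1/a_k$. If $r<N$, it has exactly $\nu_r$ entries, each at most $\nu_{r+1}$, so it contributes at least $\nu_r/\nu_{r+1}\ge1-\ln(\nu_{r+1}/\nu_r)$. Summing over the rows gives both bounds.
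\end{proof}

Put $g_j=\lceil\ell_j/b_j\rceil$ and $c_j=\lfloor\ell_j/g_j\rfloor$. Split $J_j$ into $g_j$ \textit{groups} whose sizes differ by at most one. Each of these groups has between $c_j$ and $b_j$ members. In each layer, the group sizes satisfy the hypothesis of Proposition~\ref{prop:rows}(i). Together with part~(ii), this gives
\begin{equation}\label{eq:compare}
U(K)\le\sum_js_jg_j
\qquad\text{and}\qquad
\Ubar(K)\le U(K)\le\Ubar(K)+s\Big(1+\ln\frac{\max_jb_j}{\min_jb_j}\Big).
\end{equation}

\subsection{Interpolation Across Rows}

Fix a layer $p$ and let $n_p$ be its size. List its members in order of nondecreasing level, keeping each group contiguous, and cut the list into $N(\pmb b^{(p)})$ rows by the greedy rule. If row $r$ begins with a member of level $b$, define its \textit{length} to be $m_{p,r}=\min\{b,n_p\}$. Every row except possibly the last has exactly $m_{p,r}$ members. The layout resembles the wrap-around rule in scheduling~\cite{mcn}.

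A group $\Gamma\subseteq J_j$ in this layer has two properties.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item Every row that meets $\Gamma$ has length at most $b_j$, since its first member has level at most $b_j$.
\item If $\Gamma$ continues from row $r$ into row $r+1$, then $m_{p,r+1}=\min\{b_j,n_p\}\ge|\Gamma|$. In particular, $\Gamma$ ends in row $r+1$.
\end{enumerate}
Thus the set $R_p(\Gamma)$ of rows that meet $\Gamma$ consists of one row or of two consecutive rows.

\begin{proposition}\label{prop:interp}
If $q\ge(s+1)\ell$, there are distinct $\beta_1,\ldots,\beta_\ell\in\FF$ with the following property. For every layer $p$ and all values $\xi_k\in\FF$, there are polynomials $G_r\in\FF[x]$ with $\deg G_r<m_{p,r}$ such that
\begin{equation}\label{eq:interp}
\sum_{r\in R_p(\Gamma)}G_r(\beta_k)=\xi_k
\quad\text{for every group $\Gamma$ in layer $p$ and every $k\in\Gamma$.}
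\end{equation}
\end{proposition}

\begin{proof}
Fix $p$ and write $m_r=m_{p,r}$. We first solve~\eqref{eq:interp} for a choice of points that are not necessarily distinct.

Give row $r$ cells in columns $m_r,m_r-1,\ldots,1$, and place its members in these cells in this order. Suppose that a group has $c'$ members in row $r$ and $c''$ members in row $r+1$. It then occupies columns $1,\ldots,c'$ of row $r$ and columns $m_{r+1}-c''+1,\ldots,m_{r+1}$ of row $r+1$. By (R2), these two ranges are disjoint. So no group has two members in the same column.

Choose distinct $\gamma_1,\ldots,\gamma_\ell\in\FF$, and set $\beta_k=\gamma_t$ when $k$ lies in column $t$. For $t=1,2,\ldots$ in turn, we determine the values $v_r=G_r(\gamma_t)$. If $m_r<t$, then $G_r$ is already fixed by its values at $\gamma_1,\ldots,\gamma_{m_r}$, so $v_r$ is known. If $m_r\ge t$, then $v_r$ is still free. If the cell in row $r$ and column $t$ is empty, set $v_r=0$. If it holds $k$, then~\eqref{eq:interp} requires either $v_r=\xi_k$, or $v_r=\xi_k-v_{r'}$ for an adjacent row $r'$. In the second case, draw an arrow from $r$ to $r'$.

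Arrows join adjacent rows only, so a directed cycle would contain both $r\to r+1$ and $r+1\to r$ for some $r$. The unique group that meets both rows would then have two members in column $t$, which is impossible. Hence the arrows form no cycle, and back-substitution solves all the equations of column $t$.

It follows that the matrix of the system~\eqref{eq:interp}, whose unknowns are the coefficients of the $G_r$, has full row rank for this choice of points. So one of its $n_p\times n_p$ minors $\Delta_p$ is a nonzero polynomial in $\beta_1,\ldots,\beta_\ell$. Each $\beta_k$ occurs in at most one equation, so $\Delta_p$ has degree at most $\ell-1$ in each variable. The nonzero polynomial
\[
\prod_{p\in[s]}\Delta_p\cdot\prod_{k<k'}(\beta_k-\beta_{k'})
\]
has degree at most $(s+1)(\ell-1)<q$ in each variable. It therefore takes a nonzero value at some point of $\FF^\ell$, and this point has the required property.
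\end{proof}

Applying the proposition to each coordinate gives the same statement with $\xi_k\in\UU$ and polynomials with coefficients in $\UU$.

\subsection{Scheme 5 (Packed Lagrange Coded Computing)}

Take $\beta_1,\ldots,\beta_\ell$ from Proposition~\ref{prop:interp}, and distinct points $\alpha_1,\ldots,\alpha_d\in\FF\setminus\{\beta_1,\ldots,\beta_\ell\}$. The Master Node uses one sharing polynomial $f_{p,r}$ for each row $r$ of each layer $p$. It has coefficients in $\UU$ and degree less than $m_{p,r}+T$. For a group $\Gamma$ in layer $p$, write
\[
f_{p,\Gamma}=\sum_{r\in R_p(\Gamma)}f_{p,r}.
\]
Independently for each layer, the Master Node draws $(f_{p,r})_r$ uniformly from the solutions of
\begin{equation}\label{eq:share}
f_{p,\Gamma}(\beta_k)=X_{k,p}\quad\text{for every group $\Gamma$ in layer $p$ and every $k\in\Gamma$.}
\end{equation}
Solutions exist by Proposition~\ref{prop:interp}. Worker $i$ receives all the values $f_{p,r}(\alpha_i)$. It obtains each $f_{p,\Gamma}(\alpha_i)$ with at most one addition and returns $h(\alpha_i)$, where
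\begin{equation}\label{eq:h}
h(x)=\sum_{j\in[L]}\ \sum_{\text{groups }\Gamma\subseteq J_j}\psi_j\big(f_{1,\Gamma}(x),\ldots,f_{s_j,\Gamma}(x)\big)\prod_{k\in[\ell]\setminus\Gamma}(x-\beta_k).
\end{equation}
The products that separate the groups in~\eqref{eq:h} come from~\cite{glcc,kkk}. The new ingredient is the encoding~\eqref{eq:share}.

\begin{theorem}[Scheme 5]\label{thm:scheme}
Let $A,T\ge0$ and $K\ge K_0$, and put
\[
K_5=\max_j\{D_j(b_j+T-1)+\ell-c_j\}+1 .
\]
Assume that $d\ge K_5+2A$ and $q\ge\max\{d+\ell,(s+1)\ell\}$. Then Scheme~5 is $T$-secure and recovers all results despite $A$ adversaries, with the following performance.
\begin{itemize}[leftmargin=*]
\item Straggler Resistance: $d-K_5-2A$.
\item Upload Cost: $d\,U(K)$.
\item Download Cost: $K_5+2A$.
\item Computation in MN: at most $C=2\sum_js_j\ell_j+T\,U(K)$ scalar multiplications per worker, and at most $C^2$ more that are performed only once.
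\item Computation in WN: $g_j$ evaluations of each $\psi_j$, and $\sum_jg_j$ scalar multiplications.
\end{itemize}
Moreover, the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If every $j$ satisfies $b_j\ge\ell_j$ or $b_j\mid\ell_j$, then $K_5\le K$.
\item Otherwise, $K_5\le K+\lceil K/(2D_*)\rceil$, where $D_*=\min\{D_j:D_j\ge2\}$.
\item If $K=K_4$, then $K_5=K_4$, every $g_j$ equals $1$, and $U(K)\le\sum_js_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (R1), we have $\deg f_{p,\Gamma}\le b_j+T-1$ for $\Gamma\subseteq J_j$. Since $|\Gamma|\ge c_j$, it follows that $\deg h<K_5$. The correct responses thus form a word of a Reed--Solomon code of dimension $K_5$, and any $K_5+2A$ responses with at most $A$ errors determine $h$. For $k\in\Gamma\subseteq J_j$, the terms of all other groups vanish at $\beta_k$, so~\eqref{eq:share} gives
\[
h(\beta_k)=\psi_j(\bX_k)\prod_{k'\in[\ell]\setminus\Gamma}(\beta_k-\beta_{k'}).
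\]
The product is a known nonzero constant, so $h$ yields every result.

\noindent\textit{Straggler Resistance, Upload and Download Cost.} The Master Node collects $K_5+2A$ responses and ignores the rest. Each worker receives one element per row, and there are $U(K)$ rows in total.

\noindent\textit{Computation.} We have $\sum_rm_{p,r}\le2n_p$ and $\sum_pn_p=\sum_js_j\ell_j$. So the sharing polynomials have at most $C$ coefficients in total, and evaluating them at a point costs at most $C$ scalar multiplications. To draw a uniform solution of~\eqref{eq:share}, apply a fixed right inverse of the system to the inputs, and add a combination of a fixed basis of its kernel with uniform coefficients from $\UU$. Each polynomial coefficient is then an $\FF$-linear combination of at most $C$ elements of $\UU$, which gives the bound $C^2$. The worker's cost is read off from~\eqref{eq:h}.

\noindent\textit{Security.} Fix a set $P$ of $T$ workers and a layer $p$. We claim that the linear map
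\[
(f_{p,r})_r\ \longmapsto\ \Big(\big(f_{p,\Gamma}(\beta_k)\big)_{\Gamma,\,k\in\Gamma},\ \big(f_{p,r}(\alpha_i)\big)_{r,\,i\in P}\Big)
\]
is onto. Given a target, first choose polynomials of degree less than $T$ that match its second component. Then add $ZG_r$ to the $r$-th polynomial, where $Z=\prod_{i\in P}(x-\alpha_i)$ and $\deg G_r<m_{p,r}$. This leaves the second component unchanged. Since $Z(\beta_k)\ne0$, Proposition~\ref{prop:interp} lets us choose the $G_r$ so that the first component matches too. This proves the claim.

All fibres of a surjective linear map have the same size. Hence, for any inputs, the layer-$p$ shares of $P$ are uniformly distributed. The layers are drawn independently, so the scheme is $T$-secure.

\noindent\textit{Threshold.} If $b_j\ge\ell_j$ or $b_j\mid\ell_j$, then $c_j=\min\{b_j,\ell_j\}$. By~\eqref{eq:level}, the $j$-th term of the maximum defining $K_5$ is then at most $K-1$. This proves~(i).

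Now suppose that $b_j<\ell_j$. Then $D_j\ge2$, because for $D_j=1$ the value $b=\ell_j$ satisfies~\eqref{eq:level}. By~\eqref{eq:level}, the $j$-th term is at most $K-1+b_j-c_j$. From $g_j\ge2$ and $\ell_j\ge(g_j-1)b_j+1$ we get $\ell_j/g_j\ge(b_j+1)/2$, and so $b_j-c_j\le\lfloor b_j/2\rfloor$. Also~\eqref{eq:level} gives $D_j(b_j-1)<K$, and so $\lfloor b_j/2\rfloor\le\lceil K/(2D_j)\rceil$. This proves~(ii).

If $K=K_4$, then $b_j\ge\ell_j$, $g_j=1$ and $c_j=\ell_j$ for all $j$. Thus $K_5\ge K_4$, and~(iii) follows from~(i) and~\eqref{eq:compare}.
\end{proof}

\begin{example}\label{ex:small}
Let $T=1$. Suppose that the Master Node wants
\[
\psi_1(X_1),\quad\psi_2(X_2),\ \psi_2(X_3),\quad\psi_3(X_4),\ \psi_3(X_5),\quad\psi_4(X_6),\ \psi_4(X_7),
\]
where $\psi_1$ has degree $5$ and the other functions are quadratic. Scheme~4 has $K_4=12$ and uploads four elements per worker. At $K=12$, the levels of the seven computations are $1,3,3,3,3,3,3$, so the rows are $\{1\}$, $\{2,3,4\}$ and $\{5,6,7\}$.

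Work over a prime field with $q\ge d+7$ and take $\beta_k=k$. The Master Node draws $f_1$ of degree at most $1$ and $f_2,f_3$ of degree at most $3$, subject to
\[
f_1(1)=X_1,\quad f_2(k)=X_k\ (k=2,3),\quad (f_2+f_3)(k)=X_k\ (k=4,5),\quad f_3(k)=X_k\ (k=6,7).
\]
These points have the property in Proposition~\ref{prop:interp}. Indeed, the system~\eqref{eq:interp} is square, and a nonzero homogeneous solution would give a linear relation among $(x-2)(x-3)$, $(x-4)(x-5)$ and $(x-6)(x-7)$. Their coefficient matrix has determinant $-32\ne0$.

Each worker applies $\psi_1,\psi_2,\psi_3,\psi_4$ to its values of $f_1,\ f_2,\ f_2+f_3,\ f_3$, respectively. Every term of~\eqref{eq:h} has degree at most $11$. The threshold is therefore still $12$, with three uploaded elements instead of four.
\end{example}

When many functions have the same parameters, cutting the inputs into pieces removes the gap between $U$ and $\Ubar$.

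\begin{proposition}\label{prop:pieces}
Let $K\ge K_4$, and let $L_j$ be the number of functions with parameters $(D_j,s_j,\ell_j)$. Suppose that for every $j$, either $b_j\mid L_j\ell_j$, or both $L_j\ge b_j$ and $b_j\mid\dim\UU$. Then, over a sufficiently large field, a $T$-secure variant of Scheme~5 has the same Straggler Resistance and Download Cost, and Upload Cost $d\,\Ubar(K)$.
\end{proposition}

\begin{proof}
The proofs of correctness and security use only two facts about the layers. First, each layer is a union of groups and carries a block of coordinates, of a common dimension, from the input of each member. Second, every input coordinate is carried by exactly one layer. Any family of layers with these properties may be used, and more layers only increase the field size needed in Proposition~\ref{prop:interp}.

Treat each class of $L_j$ functions with equal parameters separately, and within it each argument position. If $b_j\mid L_j\ell_j$, form one layer, which has $L_j\ell_j/b_j$ rows. Otherwise, cut each element of $\UU$ into $b_j$ equal pieces and number the functions of the class modulo $L_j$. For each residue $w$, form a layer that carries piece $t$ of the inputs of function $w+t$, for all $t\in[b_j]$. Each of these $L_j$ layers has $\ell_j$ rows, and each row costs $1/b_j$ of an element. In both cases the upload per worker is $L_j\ell_j/b_j$. Summing over classes and argument positions gives $\Ubar(K)$.
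\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section, the characteristic of $\FF$ exceeds $\max_jD_j$. We call a scheme with recovery threshold $K\le d$ \textit{linear} if it has the following form.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item The share of worker $i$ is $\sigma_i(y)$, where $\sigma_i$ is $\FF$-linear and $y$ consists of the inputs together with a uniformly random vector over $\FF$.
\item The response of a worker is an element of $\VV$ that may be any function of its share and of $\psi_1,\ldots,\psi_L$.
\item For every set $\Omega$ of $K$ workers, a matrix $\Lambda_\Omega\in\FF^{\ell\times K}$ maps their correct responses to the $\ell$ results.
\item The same $\sigma_i$ and $\Lambda_\Omega$ serve all values of $\bX_1,\ldots,\bX_\ell$ and all polynomials with $\deg\psi_j\le D_j$.
\end{enumerate}
The upload $u_i$ of worker $i$ is the number of field symbols in its share divided by $\dim\UU$.

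A linear scheme is \textit{layered} if its shares consist of elements of $\UU$ of the following kind. Each element belongs to a layer $p$, and it is an $\FF$-linear combination of the $X_{k,p}$ and of independent uniform elements of $\UU$ reserved for that layer. When $s=1$, this is the notion of linear encoding used in~\cite{lcc}. Schemes~4 and~5, LCC, and GLCC with one response per worker are layered. The variant in Proposition~\ref{prop:pieces} is linear.

Fix a $T$-secure linear scheme. The proof has two steps. We first show that, within a suitably symmetric set of workers, any $T+b_j$ shares determine every input of $\psi_j$. We then bound the size of shares with this property.

\subsection{Few Shares Determine Each Input}

Write $\bX_k(y)$ for the $k$-th input in $y$. A set $P$ of workers \textit{determines} $\bX_k$ if $\bX_k(y)=0$ whenever $\sigma_i(y)=0$ for all $i\in P$. Zero shares occur with positive probability for zero inputs, so $T$-security has the following consequence.
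\begin{itemize}[leftmargin=2.5em]
\item[(S)] If $|P|\le T$, then every value of the inputs extends to a vector $y$ with $\sigma_i(y)=0$ for all $i\in P$.
\end{itemize}

Choose polynomials $\psi_1,\ldots,\psi_L$, a vector $y$, and a linear form $\tau$ on $\VV$. Applying $\tau$ to the $\ell$ results and the $d$ correct responses gives a pair $(z,c)\in\FF^\ell\times\FF^d$. Let $\widehat\cC$ be the span of all these pairs. By (L3) and (L4), every $(z,c)\in\widehat\cC$ satisfies $z=\Lambda_\Omega\,c|_\Omega$ for every set $\Omega$ of $K$ workers. For $B\subseteq[\ell]$, define
\[
\cC_B=\{c:\ (z,c)\in\widehat\cC\text{ for some $z$ supported on }B\}.
\]

The next proposition produces words with many zeros. The idea of making each factor of a product vanish on a different set of workers appears in the lower bounds of~\cite{biw,lcc}.

\begin{proposition}\label{prop:polar}
Let $j\in[L]$ and $D=D_j$. Let $\lambda$ be a linear form on $\UU^{s_j}$, and let $y_1,\ldots,y_D$ be arbitrary. Then there is a pair $(z,c)\in\widehat\cC$ such that
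\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $z_k=\prod_{a\in[D]}\lambda(\bX_k(y_a))$ for $k\in J_j$, and $z_k=0$ for $k\notin J_j$;
\item $c_i=0$ whenever $\sigma_i(y_a)=0$ for some $a\in[D]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $v\in\VV$ and $\tau$ with $\tau(v)=1$. Take $\psi_j(\bX)=\lambda(\bX)^Dv$ and let all other polynomials be zero. Let $(z(y),c(y))$ be the pair obtained from $y$, and set
\[
(z,c)=\frac1{D!}\sum_{E\subseteq[D]}(-1)^{D-|E|}\big(z(y_E),c(y_E)\big),\qquad y_E=\sum_{a\in E}y_a .
\]
Part~(i) follows from the identity $\sum_E(-1)^{D-|E|}(\sum_{a\in E}\xi_a)^D=D!\,\xi_1\cdots\xi_D$. For~(ii), note that $c_i(y)$ depends only on $\sigma_i(y)$. If $\sigma_i(y_a)=0$, the terms of $E$ and $E\cup\{a\}$ cancel for every $E$ not containing $a$.
\end{proof}

The \textit{type} of a set $P$ of workers records the numbers $\dim\cC_B|_P$ for all $B\subseteq[\ell]$, together with the set of inputs that $P$ determines. A set $\Omega$ of $K$ workers is \textit{homogeneous} if any two of its subsets of equal size have the same type.

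\begin{proposition}\label{prop:determine}
Suppose that $\Omega$ is homogeneous. Then $K\ge K_0$. Moreover, for every $j$ we have $T+b_j\le K$, and any $T+b_j$ workers of $\Omega$ determine $\bX_k$ for all $k\in J_j$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:polar} with vectors $y_a$ in which only the $k$-th input is nonzero. This shows that every unit vector occurs as $z$, so $\Lambda_\Omega$ maps $\cC_{[\ell]}|_\Omega$ onto $\FF^\ell$. In particular, $K\ge\ell$.

Under this map, $\cC_B|_\Omega$ is the preimage of the vectors supported on $B$. Its dimension $e$ is therefore at most $K-\ell+|B|$. Some $e$ coordinates form an information set of $\cC_B|_\Omega$, so by homogeneity any $e$ coordinates in $\Omega$ do. Since $z\ne0$ implies $c|_\Omega\ne0$, we obtain the following.
\begin{itemize}[leftmargin=2.5em]
\item[(Z)] If $(z,c)\in\widehat\cC$ and $z\ne0$ is supported on $B$, then $c$ has fewer than $K-\ell+|B|$ zeros in $\Omega$.
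\end{itemize}

Fix $k\in J_j$ and put $D=D_j$. Let $P_1,\ldots,P_D\subseteq\Omega$ be sets, none of which determines $\bX_k$. Choose $y_a$ with zero shares on $P_a$ and $\bX_k(y_a)\ne0$. Since $q>D$, a union of $D$ hyperplanes does not cover a vector space over $\FF$. So some linear form $\lambda$ is nonzero on all the vectors $\bX_k(y_a)$. Proposition~\ref{prop:polar} and (Z) with $B=J_j$ now give
\begin{equation}\label{eq:cover1}
|P_1\cup\cdots\cup P_D|<K-\ell+\ell_j .
\end{equation}
If $|P_D|\le T$, then by (S) we may choose $y_D$ so that $\bX_k$ is its only nonzero input. In this case $z$ is supported on $\{k\}$, and (Z) gives
\begin{equation}\label{eq:cover2}
|P_1\cup\cdots\cup P_D|<K-\ell+1 .
\end{equation}
The right sides of~\eqref{eq:cover1} and~\eqref{eq:cover2} are at most $|\Omega|$.

By (S), no set of at most $T$ workers determines $\bX_k$. Applying~\eqref{eq:cover2} to $D$ such sets shows that $DT\le K-\ell$. Hence $K\ge K_0$, and the levels are defined. Put $m=T+b_j$. By~\eqref{eq:level}, we have $D(m-1)<K$, so $m\le K$.

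Suppose that some $m$ workers of $\Omega$ do not determine $\bX_k$. By homogeneity, no subset of $\Omega$ of size at most $m$ determines it. Since $b_j+1$ violates~\eqref{eq:level},
\[
Dm\ge K-\ell+\min\{b_j+1,\ell_j\}.
\]
If $b_j\ge\ell_j$, then $D$ sets of size at most $m$ can cover $K-\ell+\ell_j$ workers of $\Omega$, contrary to~\eqref{eq:cover1}. If $b_j<\ell_j$, the inequality reads $(D-1)m+T\ge K-\ell+1$. Then $D-1$ sets of size at most $m$ and one set of size at most $T$ can cover $K-\ell+1$ workers of $\Omega$, contrary to~\eqref{eq:cover2}.
\end{proof}

\subsection{The Size of the Shares}

The next proposition is a rank version of the averaging argument for symmetrical multilevel diversity coding~\cite{ryh} and its secure variant~\cite{ssmdc}. We include a proof because we also need the statement about integers.

\begin{proposition}\label{prop:rank}
Let $|\Omega|=K$ and $n=K-T\ge1$. Let $V_i$ ($i\in\Omega$) and $F_1\subseteq\cdots\subseteq F_n$ be subspaces of a finite-dimensional space, and write $V_P=\sum_{i\in P}V_i$. Suppose that $V_P\cap F_n=0$ whenever $|P|=T$, and that $F_\mu\subseteq V_P$ whenever $|P|=T+\mu$. Then there are $\eta_1,\ldots,\eta_n\ge0$ with
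\begin{equation}\label{eq:eta}
\sum_{t\in[n]}\eta_t\le\max_{i\in\Omega}\dim V_i
\qquad\text{and}\qquad
\dim F_\mu\le\sum_{t\le\mu}t\,\eta_t\quad\text{for all }\mu\in[n].
\end{equation}
If $\dim V_P$ depends only on $|P|$, the $\eta_t$ can be taken to be integers.
\end{proposition}

\begin{proof}
For a subspace $F$, let $\rho_F(m)$ be the average of $\dim(V_P+F)$ over the $m$-subsets $P$ of $\Omega$. The increment $\rho_F(m+1)-\rho_F(m)$ is the expected gain in dimension when a random new worker joins a random $m$-set. By submodularity of dimension, it is nonincreasing in $m$.

Put $\delta_t=\rho_0(T+t)-\rho_0(T+t-1)$ for $t\in[n]$, put $\delta_{n+1}=0$, and set $\eta_t=\delta_t-\delta_{t+1}\ge0$. These numbers are integers if $\dim V_P$ depends only on $|P|$. Also $\sum_t\eta_t=\delta_1\le\max_i\dim V_i$.

For $F=F_\mu$, the hypotheses give $\rho_F(T)=\rho_0(T)+\dim F$, and $\rho_F(m)=\rho_0(m)$ for $m\ge T+\mu$. So each of the $\mu$ increments of $\rho_F$ between $T$ and $T+\mu$ is at least $\delta_{\mu+1}$. Therefore
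\[
\sum_{t\le\mu}\delta_t-\dim F_\mu=\rho_F(T+\mu)-\rho_F(T)\ge\mu\,\delta_{\mu+1}.
\]
The claim follows because $\sum_{t\le\mu}\delta_t-\mu\,\delta_{\mu+1}=\sum_{t\le\mu}t\,\eta_t$.
\end{proof}

We use Ramsey's theorem~\cite{ramsey} in the following form. For all $K$ and $\chi$, there is a number $d_0$ such that, whenever the subsets of size at most $K$ of a $d_0$-set are coloured with $\chi$ colours, there is a $K$-set in which subsets of equal size have equal colour.

\begin{theorem}\label{thm:lower}
There is a number $d_0$, depending only on $K$, $T$ and the triples $(D_j,s_j,\ell_j)$, with the following property. Consider a $T$-secure linear scheme with recovery threshold $K$ and $d\ge d_0$ workers, over a field of characteristic greater than $\max_jD_j$. Then $K\ge K_0$, and the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Fewer than $d_0$ workers have $u_i<\Ubar(K)$. Hence the Upload Cost is at least $(d-d_0)\,\Ubar(K)$.
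\item If the scheme is layered, fewer than $d_0$ workers have $u_i<U(K)$. Hence the Upload Cost is at least $(d-d_0)\,U(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sets of at most $K$ workers have at most $2^\ell(K+1)^{2^\ell}$ possible types. So, for $d_0$ large enough, any $d_0$ workers contain a homogeneous set. Proposition~\ref{prop:determine} then gives $K\ge K_0$ and $b_j\le n$ for all $j$, where $n=K-T$.

(i) Suppose that $d_0$ workers have $u_i<\Ubar(K)$, and choose a homogeneous set $\Omega$ among them. Let $V_i$ be the space of linear forms in $y$ spanned by the coordinates of $\sigma_i(y)$, so that $\dim V_i\le u_i\dim\UU$. Let $F_\mu$ be spanned by the coordinates of the inputs of level at most $\mu$. The two hypotheses of Proposition~\ref{prop:rank} hold by (S) and by Proposition~\ref{prop:determine}, respectively.

Put $\omega_\mu=1/\mu-1/(\mu+1)$ for $\mu<n$ and $\omega_n=1/n$, so that $\sum_{\mu\ge t}\omega_\mu=1/t$. By~\eqref{eq:eta},
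\[
\Ubar(K)\dim\UU=\sum_\mu\omega_\mu\dim F_\mu\le\sum_\mu\omega_\mu\sum_{t\le\mu}t\,\eta_t=\sum_t\eta_t\le\max_{i\in\Omega}u_i\dim\UU .
\]
This contradicts the choice of $\Omega$.

(ii) Suppose that $d_0$ workers have $u_i<U(K)$. Each uploaded element of layer $p$ has a coefficient vector over $\FF$, indexed by the $X_{k,p}$ and the random elements of that layer. Let $V_i^{(p)}$ be the span of these vectors for worker $i$. Colour each set $P$ of at most $K$ of the chosen workers by its type and by the numbers $\dim V_P^{(p)}$, $p\in[s]$. These dimensions are at most $K\,U(K)$, so the number of colours is bounded in terms of the parameters. For $d_0$ large enough, we obtain a homogeneous set $\Omega$ on which each $\dim V^{(p)}_P$ depends only on $|P|$.

Fix $p$. Let $F_\mu$ be spanned by the unit vectors of those $X_{k,p}$ for which $k$ has level at most $\mu$. We check the hypotheses of Proposition~\ref{prop:rank}. If $|P|=T$, a nonzero vector in $V_P^{(p)}\cap F_n$ would give a nontrivial combination of inputs that vanishes whenever the shares of $P$ do, contrary to~(S).

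Next, suppose that the unit vector of $X_{k,p}$ is not in $V^{(p)}_P$. Then some vector orthogonal to $V_P^{(p)}$ has a nonzero entry at $X_{k,p}$. Multiply this vector by a nonzero element of $\UU$ and set all other layers to zero. The resulting $y$ shows that $P$ does not determine $\bX_k$. By Proposition~\ref{prop:determine}, we conclude that $F_\mu\subseteq V_P^{(p)}$ whenever $P\subseteq\Omega$ and $|P|=T+\mu$.

Proposition~\ref{prop:rank} now gives integers $\eta_t$ satisfying~\eqref{eq:eta}. The list with $\eta_t$ copies of $t$, for each $t\in[n]$, satisfies the hypothesis of Proposition~\ref{prop:rows}(i) for $\pmb b^{(p)}$. All workers of $\Omega$ have the same $\dim V_i^{(p)}$, so
\[
N\big(\pmb b^{(p)}\big)\le\sum_t\eta_t\le\dim V_i^{(p)}\quad\text{for every }i\in\Omega .
\]
Summing over $p$ gives $U(K)\le u_i$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:opt}
Assume that $d$ is sufficiently large in terms of the other parameters, that $q\ge\max\{d+\ell,(s+1)\ell\}$, and that the characteristic exceeds $\max_jD_j$. Consider $T$-secure layered schemes.
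\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $K\ge K_4$, and more generally for every $K\ge K_0$ with $K_5\le K$, the least value of $\max_iu_i$ at recovery threshold $K$ is exactly $U(K)$.
\item Let $u\ge s$, and let $K^-$ be the least $K\ge K_0$ with $U(K)\le u$. The least recovery threshold subject to $\max_iu_i\le u$ lies between $K^-$ and $K^-+\lceil K^-/(2D_*)\rceil$, and Scheme~5 attains a threshold in this range. If all $D_j=1$, the least threshold equals $K^-$.
\end{enumerate}
\end{corollary}

\begin{proof}
The number $K^-$ exists because $U(K)=s$ for large $K$. The upper bounds follow from Theorem~\ref{thm:scheme}. The lower bounds follow from Theorem~\ref{thm:lower}, applied in part~(ii) to each of the finitely many thresholds below $K^-$.
\end{proof}

Under the assumptions of Corollary~\ref{cor:opt}(i), an arbitrary linear encoder can improve on Scheme~5 by at most the additive term in~\eqref{eq:compare}. If the hypotheses of Proposition~\ref{prop:pieces} also hold, the optimum over all linear schemes is exactly $\Ubar(K)$.

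\begin{remark}
The number $d_0$ comes from Ramsey's theorem and is very large. Some condition on $d$ is necessary, however. Take $T=0$, $s=1$, all $D_j\ge2$ and $d=K=\ell$. Giving each worker one uncoded input has upload $1$, while $U(K)=\ell$. Theorem~\ref{thm:lower} does not cover encoders designed for particular polynomials or for inputs that repeat elements of the dataset, and it makes no claim about the term $2A$. Theorem~\ref{thm:scheme} holds for all polynomials, all inputs and every characteristic.
\end{remark}

\section{Numerical Results}\label{sec:num}

In this section $T=1$ and $s=1$. Uploads are per worker, and the term $2A$ is omitted from the thresholds. The baseline is Scheme~4 with GLCC groups, that is, with every group treated as a separate function. To reach threshold $K$, it needs groups of size at most $b_j$, so its least upload is $\sum_j\lceil\ell_j/b_j\rceil$. With this choice, its workers evaluate each $\psi_j$ exactly as often as those of Scheme~5.

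First consider the task $X_1^{10},X_2^{10},X_3^7,X_4^2$ from~\cite{kkk}. Scheme~4 has threshold $23$ and upload $3$. At $K=23$ we have $(b_1,b_2,b_3)=(2,2,9)$, and Scheme~5 has upload $2$. At $K=18$ we have $(b_1,b_2,b_3)=(1,2,7)$, and Scheme~5 reaches threshold $18$ with upload $3$.

Table~\ref{tab:num} treats ten functions with ten inputs each. One function has degree $20$ and nine are quadratic, so $K_4=291$. In every row $K_5\le K$, so the upload of Scheme~5 is optimal in the sense of Corollary~\ref{cor:opt}(i). The first row keeps the threshold of Scheme~4 with one fifth of its upload. The last row has less than half its threshold and still uploads less.

\begin{table}[ht]
\centering
\caption{Upload per worker for $L=10$, $\ell_j=10$, $D_1=20$ and $D_2=\cdots=D_{10}=2$. Values of $\Ubar$ are rounded down.}
\label{tab:num}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
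\hline
$K$ & $b_1$ & $b_2,\ldots,b_{10}$ & Scheme 4 with GLCC & Scheme 5 & $\Ubar(K)$\\
\hline
291 & 10 & 100 & 10 & 2 & 1.90\\
259 & 8 & 84 & 11 & 3 & 2.32\\
196 & 5 & 52 & 11 & 4 & 3.73\\
179 & 4 & 44 & 12 & 5 & 4.54\\
151 & 2 & 30 & 14 & 8 & 8.00\\
139 & 2 & 24 & 14 & 9 & 8.75\\
\hline
\end{tabular}
\end{table}

Both gains can be arbitrarily large. Let $L$ be even, and take $\ell_j=L$ for all $j$, $D_1=L^2$ and $D_2=\cdots=D_L=2$. The baseline never uploads less than $L$, and with upload $L$ its threshold is $K_4=L^3+L^2-L+1$.
\begin{itemize}[leftmargin=*]
\item At $K=K_4$, we have $b_1=L$ and $b_j=L^3/2\ge L(L-1)$ for $j\ge2$. Scheme~5 therefore has upload $2$.
\item At $K=3L^2-1$, we have $b_1=2$ and $b_j\ge L^2$ for $j\ge2$. Scheme~5 therefore has upload $L/2+1\le L$ and threshold at most $3L^2-1$.
\end{itemize}

There is no gain when all functions have the same batch size and the same degree $D\ge2$. In that case $b_j(K_4)=\ell_j$ and $\Ubar(K_4)=L$. Under its assumptions, Theorem~\ref{thm:lower}(i) then shows that the upload of Scheme~4 is already optimal among linear schemes with threshold $K_4$.

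\section{Conclusion}

Storing a batch in the sum of two sharing polynomials allows different functions to use the same shares. The resulting scheme never uploads more than that of~\cite{kkk} at the same threshold, and the saving can be arbitrarily large. For sufficiently many workers and large characteristic, its upload is the exact optimum among layered schemes at every threshold $K\ge K_4$. Below $K_4$, our bounds on the threshold can differ by $\lceil K/(2D_*)\rceil$. Closing this gap, and proving matching lower bounds for a moderate number of workers, remain open.

\end{document}
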